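# A short proof of the hypertree packing theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove the theorem of Frank, Király and Kriesell on disjoint hypertrees by computing one expectation and expanding one determinant. A separate elementary argument gives its algorithmic form, due to Baïou and Barahona. For a capacitated hypergraph with $n$ nodes and $m$ hyperedges, where a hypertree may use several copies of a hyperedge, $2mn$ minimum cut computations give a maximum fractional packing with at most $m$ hypertrees. For integer capacities the same holds for integral packings. Neither proof uses matroids or any result on packing trees in graphs. We also recover the $\gamma(1-1/n)$-approximation for $k$-cut in hypergraphs of rank $\gamma$.

**Keywords:** Packing hypertrees · First moment method · $k$-cut.

## 1 Introduction

Tutte [22] and Nash-Williams [19] characterized the graphs with $k$ disjoint spanning trees, and Frank, Király and Kriesell [10] extended the characterization to hypergraphs. Baïou and Barahona [1] gave an algorithmic proof of this extension. From it they obtained a maximum packing of hypertrees in a capacitated hypergraph, which they applied to the $k$-cut problem. Here we give shorter, self-contained proofs of both the theorem and its algorithmic form.

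### 1.1 Previous Work

The proof in [10] combines the rank formula for hypergraphic matroids with Edmonds' theorem on disjoint bases. One can also apply Rado's theorem [20] to a sum of graphic matroids. The proof in [1] shrinks parts of tight partitions and trims hyperedges until only graphs remain. It then invokes the theorem of Tutte and Nash-Williams, and uses the rank formula to reassemble the pieces. The resulting algorithm calls three routines from [2] (separation, strength and reinforcement) and a spanning tree packing algorithm [3, 11].

For graphs, Kaiser [14] gave a short proof based on an extremal choice and an edge exchange. Hoppenot and Szigeti [13] reduce a minimal counterexample by contraction and then grow a tree by uncrossing, following Lovász [16]. They pass to hypergraphs through an additional trimming theorem.

### 1.2 Our Contribution

Our proof of the packing theorem uses no induction, exchange, uncrossing or reduction to graphs. The partition inequalities say that every term in a certain expectation is at most one. It follows that a random matrix can have full rank, and a nonzero term of a determinant displays the hypertrees.

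The ingredients have precedents. Reading combinatorial structures from generic determinants is classical, see Edmonds [8]. For graphs, our matrix is the usual representation of a union of graphic matroids, see Whiteley [23] and Narayanan, Saran and Vazirani [18]. The closest work is by Develin, Martin and Reiner [7], who stratify a related solution variety by flats and count its points over finite fields. They take their decompositions into independent sets from Edmonds' partition theorem. We have not found the count used to prove the packing theorem itself.

The counting proof does not give the capacitated algorithm, so we prove that separately. We use the growth step of [13, 16] with weighted trees and a list of tight sets, as was done for arborescences and branchings by Gabow and Manu [11] and by Lee and Leston Rey [15]. A simple rule for choosing the next hyperedge replaces the laminar families used there and the rank argument of [15]. The only outside routine is minimum cut. We need $O(mn)$ cuts, as does [1], and the number of hypertrees drops from $O(m+n)$ to $m$.

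### 1.3 Organization

Section 2 fixes notation and states the two forms of the theorem. Section 3 proves them. Sections 4 to 6 derive the applications to $k$-cut.

## 2 Preliminaries

Let $H=(V,E)$ be a hypergraph with $n\ge2$ nodes and $m\ge1$ hyperedges. Parallel hyperedges are allowed. Hyperedges with fewer than two nodes play no role, and we assume there are none. For a family $F$ of hyperedges, $F[X]$ consists of its members contained in $X$. For a partition $\mathcal P$ of $V$, $\delta_F(\mathcal P)$ consists of its members meeting at least two parts, and $\delta(\mathcal P)=\delta_E(\mathcal P)$. We write $x(F)=\sum_{e\in F}x(e)$.

A *hypertree* is a family $T$ of $n-1$ hyperedges with $|T[X]|\le|X|-1$ for all non-empty $X\subseteq V$.

**Remark 1.** A hypertree satisfies $|\delta_T(\mathcal P)|=n-1-\sum_{X\in\mathcal P}|T[X]|\ge|\mathcal P|-1$. If each edge of a spanning tree on $V$ is labelled with a hyperedge containing it, then the labels form a hypertree, because the labels inside $X$ belong to the edges of a forest on $X$.

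**Theorem 2** [10]. *For a positive integer $k$, there are $k$ pairwise disjoint subsets of $E$ that are hypertrees if and only if*
$$|\delta(\mathcal P)|\ge k(|\mathcal P|-1)\quad\text{for all partitions }\mathcal P\text{ of }V.\tag{1}$$

Given capacities $c\in\mathbb R^E_+$, a *packing* assigns weights $y_T\ge0$ to hypertrees so that the total use of each hyperedge $e$ is at most $c(e)$. Its *value* is $\sum_Ty_T$. It is *integral* if all weights are integers. The *strength* is
$$\sigma=\min_{|\mathcal P|\ge2}\frac{c(\delta(\mathcal P))}{|\mathcal P|-1}.$$

As in [1, Sub-section 3.2], in the capacitated setting a hypertree may contain several copies of a hyperedge, and each copy is counted. This convention is necessary. A single hyperedge of capacity 2 on three nodes has strength 1, and its only hypertree consists of two copies.

**Theorem 3.** *The maximum value of a packing is $\sigma$. If $c$ is integral, the maximum value of an integral packing is $\lfloor\sigma\rfloor$. In each case, a maximum packing with at most $m$ hypertrees can be found with at most $2mn$ minimum cut computations in networks with $O(m+n)$ nodes, and with $O(mn(m+n)^3)$ operations in total.*

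The one result we quote is that a minimum source–sink cut in a network with $N$ nodes can be found with $O(N^3)$ operations [12].

## 3 Packing Hypertrees

**Proof of Theorem 2.** Necessity follows from Remark 1, so assume (1). Fix a node $r$ and a prime $q$ larger than the number of partitions of $V$. Let $W$ be the vector space of maps $h=(h_1,\dots,h_k):V\to\mathbb F_q^k$ with $h(r)=0$. Its dimension is $k(n-1)$. The *differences* of a hyperedge $e$ are the linear forms
$$h\mapsto h_i(u)-h_i(v),\qquad u,v\in e,\quad u\ne v,\quad 1\le i\le k.$$
Let $\varphi_e$ be a linear combination of them, where all coefficients are chosen independently and uniformly from $\mathbb F_q$. Consider the system $\varphi_e(h)=0$, $e\in E$.

Fix $h\in W$, and let $\mathcal P$ be the partition of $V$ into the level sets of $h$. Then $\varphi_e(h)$ is uniformly distributed if $e\in\delta(\mathcal P)$, and is zero otherwise. So $h$ is a solution with probability $q^{-|\delta(\mathcal P)|}$. A given partition arises from at most $q^{k(|\mathcal P|-1)}$ maps in $W$. By (1), the expected number of solutions is at most
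$$\sum_{\mathcal P}q^{\,k(|\mathcal P|-1)-|\delta(\mathcal P)|}\ \le\ \sum_{\mathcal P}1\ <\ q.$$
Fix coefficients for which there are fewer than $q$ solutions. The solutions form a subspace, so the only one is $0$.

Hence some $k(n-1)$ of the forms $\varphi_e$ are the rows of a nonsingular matrix. The determinant is linear in each row, so we can replace each of these forms by a single difference of its hyperedge and keep the matrix nonsingular. We obtain $k(n-1)$ equations $h_i(u)=h_i(v)$, from distinct hyperedges, whose only solution in $W$ is $0$.

Let $G_i$ be the graph on $V$ with an edge $uv$ for each such equation of index $i$. It is connected: otherwise, setting $h_i=1$ on a component avoiding $r$, and all other values to $0$, gives a nonzero solution. The $k$ connected graphs $G_i$ have $k(n-1)$ edges in total, so they are spanning trees. By Remark 1 their hyperedges form $k$ disjoint hypertrees. ∎

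The rest of this section proves Theorem 3, without using Theorem 2. By Remark 1 every packing satisfies $c(\delta(\mathcal P))\ge(|\mathcal P|-1)\sum_Ty_T$. So its value is at most $\sigma$, and it remains to construct the packings.

### 3.1 Tight sets

A *state* consists of a vector $x\in\mathbb R^E_+$ of unused capacities and a list of trees. Tree $i$ has a non-empty node set $S_i\subseteq V$ and a weight $y_i>0$. Each of its edges is labelled with a hyperedge containing it. A hyperedge is *live* if $x(e)>0$. We say that $S_i$ *splits* a set if that set meets both $S_i$ and $V\setminus S_i$.

The *slack* of a non-empty set $X\subseteq V$ is
$$s(X)=\sum_iy_i\Big(|X\setminus S_i|-\mathbf 1[X\cap S_i=\emptyset]\Big)-x(E[X]).$$
The coefficient of $y_i$ bounds the number of edges that tree $i$ can still acquire inside $X$. The state is *feasible* if all slacks are non-negative, and $X$ is *tight* if $s(X)=0$.

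**Lemma 4.** *In a feasible state the following hold.*

*(a) If tight sets $X$ and $Y$ intersect, then $X\cup Y$ and $X\cap Y$ are tight, and every $S_i$ that meets both $X$ and $Y$ meets $X\cap Y$.*

*(b) A tight set split by $S_i$ contains a live hyperedge split by $S_i$.*

*Proof.* (a) As functions of $X$, both $\mathbf 1[X\cap S_i=\emptyset]$ and $\mathbf 1[e\subseteq X]$ are supermodular, and $|X\setminus S_i|$ is modular. Thus
$$0=s(X)+s(Y)\ge s(X\cup Y)+s(X\cap Y)\ge0.$$
A set $S_i$ meeting $X$ and $Y$ but not $X\cap Y$ would make the first inequality strict.

(b) Let $X$ be the set, $A=X\cap S_i$ and $B=X\setminus S_i$. For every tree $j$ we have $\mathbf 1[X\cap S_j=\emptyset]\le\mathbf 1[A\cap S_j=\emptyset]+\mathbf 1[B\cap S_j=\emptyset]$, strictly for $j=i$. If the hyperedge did not exist, we would have $x(E[X])=x(E[A])+x(E[B])$, and so $s(X)>s(A)+s(B)\ge0$. ∎

In any state, one minimum cut minimizes $s$ over the supersets of a given non-empty set $U$. The construction is standard. Take a source, a sink, and a node for each hyperedge, each element of $V$ and each tree. Use the following arcs:

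- from the source to $e$, with capacity $x(e)$;
- from $v$ to the sink, with capacity $\sum_{i:\,v\notin S_i}y_i$;
- from $i$ to the sink, with capacity $y_i$;
- infinite arcs from the source to each $v\in U$, from $e$ to each $v\in e$, and from each $v\in S_i$ to $i$.

The cheapest cut whose source side meets $V$ in $X\supseteq U$ has capacity $s(X)+x(E)+\sum_iy_i$.

### 3.2 The initial state

For $b\ge0$ put $g_b(\mathcal P)=c(\delta(\mathcal P))-b|\mathcal P|$, and call a partition *$b$-optimal* if it minimizes $g_b$. Consider states with one tree, which is a single node of weight $b$ (or with no tree, if $b=0$). For these states, $s(X)=b(|X|-1)-x(E[X])$. We choose $x$ greedily, as Cunningham [6] does for graphs.

**Lemma 5.** *With $m$ minimum cuts one finds a feasible state of this form with $x\le c$, and a $b$-optimal partition $\mathcal P$, such that $x(E)=bn+g_b(\mathcal P)$. A partition $\mathcal R$ is $b$-optimal if and only if its parts are tight and $x=c$ on $\delta(\mathcal R)$. If $b$ and $c$ are integral, so is $x$.*

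*Proof.* Start with $x=0$. For each $e$ in turn, find a set $X_e\supseteq e$ of minimum slack and put $x(e)=\min\{c(e),s(X_e)\}$. The state stays feasible and no slack increases. So at the end $X_e$ is tight whenever $x(e)<c(e)$.

Take these tight sets and the singletons, which are also tight, and merge intersecting sets until a partition $\mathcal P$ remains. Its parts are tight by Lemma 4(a), and $x=c$ on $\delta(\mathcal P)$. Every partition $\mathcal R$ satisfies
$$x(E)=x(\delta(\mathcal R))+\sum_{X\in\mathcal R}x(E[X])\le c(\delta(\mathcal R))+b(n-|\mathcal R|)=bn+g_b(\mathcal R).$$
Equality holds exactly when the parts of $\mathcal R$ are tight and $x=c$ on $\delta(\mathcal R)$. In particular it holds for $\mathcal P$. ∎

To find $\sigma$ we use the line intersection search of Eisner and Severance [9].

**Lemma 6.** *Given $2\le j\le n$, at most $n-1$ applications of Lemma 5 give a number $b\ge0$ and $b$-optimal partitions $\mathcal P,\mathcal Q$ with $|\mathcal P|<j\le|\mathcal Q|$.*

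*Proof.* Maintain partitions with $|\mathcal P|<j\le|\mathcal Q|$, where $\mathcal P$ is $b'$-optimal and $\mathcal Q$ is $b''$-optimal for some $b',b''\ge0$. Initially $\mathcal P=\{V\}$ with $b'=0$, and $\mathcal Q$ consists of the singletons, with $b''$ large.

Solve $g_b(\mathcal P)=g_b(\mathcal Q)$ for $b$. Then $b'\le b\le b''$. Compute a $b$-optimal partition $\mathcal R$, and stop if $g_b(\mathcal R)=g_b(\mathcal P)$. Otherwise the affine function $t\mapsto g_t(\mathcal R)-g_t(\mathcal P)$ is non-negative at $b'$ and negative at $b$, so $|\mathcal R|>|\mathcal P|$. In the same way $|\mathcal R|<|\mathcal Q|$. Let $\mathcal R$ replace $\mathcal P$ if $|\mathcal R|<j$, and $\mathcal Q$ otherwise. This decreases the positive integer $|\mathcal Q|-|\mathcal P|$, which starts at $n-1$. ∎

For $j=2$ we get $\mathcal P=\{V\}$. Then $c(\delta(\mathcal R))\ge b(|\mathcal R|-1)$ for all $\mathcal R$, with equality for $\mathcal Q$, so $b=\sigma$. Moreover, $\{V\}$ is $b$-optimal whenever $0\le b\le\sigma$. For every such $b$, Lemma 5 therefore gives a state in which $V$ is tight.

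### 3.3 Integral and Fractional Packing

Suppose that $S_i$ splits $e$. Let $v\in e\setminus S_i$ and $0\le\varepsilon\le\min\{y_i,x(e)\}$. A *move* makes a copy of tree $i$ and joins $v$ to a node of $e\cap S_i$ in the copy, by an edge labelled $e$. It gives the copy weight $\varepsilon$, and subtracts $\varepsilon$ from $y_i$ and from $x(e)$. Trees of weight zero are discarded.

The sum over trees in $s(X)$ drops by $\varepsilon$ if $X$ contains $v$ and meets $S_i$, and is otherwise unchanged. When $e\subseteq X$, this drop occurs and is cancelled by the drop in $x(e)$. So the move lowers $s(X)$ by $\varepsilon$ if
$$v\in X,\qquad X\cap S_i\ne\emptyset,\qquad e\not\subseteq X,\tag{2}$$
and it changes no other slack.

**Algorithm 1**

- **Step 0.** Compute $\sigma$. Put $b=\lfloor\sigma\rfloor$ for an integral packing and $b=\sigma$ otherwise. Take the state given by Lemma 5, and put $\mathcal L=\{V\}$.
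- **Step 1.** If every $S_i$ equals $V$, stop. Otherwise choose $S_i\ne V$. Among the live hyperedges split by $S_i$, choose $e$ contained in the largest number of members of $\mathcal L$. Choose $v\in e\setminus S_i$.
- **Step 2.** Make the move with the largest $\varepsilon\le\varepsilon_0:=\min\{y_i,x(e)\}$ that keeps the state feasible. If $\varepsilon<\varepsilon_0$, some set satisfying (2) is now tight; add it to $\mathcal L$. Go to Step 1.

The state stays feasible and slacks never increase, so all members of $\mathcal L$ stay tight. Lemma 4(b), applied to $V$, shows that the hyperedge in Step 1 exists.

Step 2 needs one minimum cut. Try the move with $\varepsilon_0$, and find a set $Y\ni v$ of minimum slack $\theta$ in the trial state. If $\theta\ge0$, then $\varepsilon=\varepsilon_0$. Otherwise $Y$ satisfies (2), $\varepsilon=\varepsilon_0+\theta$, and $Y$ is the set to add.

Call an iteration *partial* if $\varepsilon<y_i$. This includes the case $\varepsilon=0$.

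**Lemma 7.** *At most $m-1$ iterations are partial.*

*Proof.* Put two live hyperedges in the same class if they lie in the same members of $\mathcal L$. Let every other hyperedge be a class by itself. Classes never merge, so it suffices to show that each partial iteration divides a class.

Let $Y$ be the set added to $\mathcal L$ in such an iteration. If none is added, then $e$ has ceased to be live, and we put $Y=V$. Let $Z$ be the intersection of $Y$ with all old members of $\mathcal L$ that contain $e$. After the move, each of these sets is tight, contains $v$ and meets $S_i$, and tree $i$ is still present. By Lemma 4(a), $Z$ is tight and is split by $S_i$. By Lemma 4(b), $Z$ contains a live hyperedge $f$ split by $S_i$.

This $f$ was a candidate in Step 1, and it lies in every old member of $\mathcal L$ containing $e$. By the choice of $e$, the two were in the same class. Now $f$ is live and contained in $Y$, whereas $e$ is not live or not contained in $Y$. So they are in different classes. ∎

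**Proof of Theorem 3.** Only a partial iteration can increase the number of trees, and it adds at most one. So there are never more than $m$ trees. The sum $\sum_i(|S_i|-1)$ never decreases, is at most $m(n-1)$, and grows by one in each iteration that is not partial. Hence there are fewer than $mn$ iterations.

Step 0 applies Lemma 5 at most $n$ times, so at most $2mn$ cuts are computed in all. Each network has $O(m+n)$ nodes, and the cost $O((m+n)^3)$ per cut covers the remaining work.

A move preserves the total weight $b$, and it preserves the sum of $x(e)$ and the total use of $e$. At the end all trees span $V$, so by Remark 1 their labels form a packing of value $b$. If $b$ and $c$ are integral, then so are all slacks and all values of $\varepsilon$, and the packing is integral. ∎

## 4 A relaxation of the $k$-cut problem

Let $w\in\mathbb R^E_+$ and $2\le k\le n$. A *$k$-cut* is a set $\delta(\mathcal R)$ with $|\mathcal R|=k$, and $\lambda_k$ is the minimum weight of a $k$-cut. Put $\gamma=\max_{e\in E}|e|$ and $\rho=\gamma(1-1/n)\ge1$.

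Apply Lemma 6 with $c=w$ and $j=k$. Let $x$ be the vector of Lemma 5 for the resulting $b$. Merging intersecting members of $\mathcal P\cup\mathcal Q$ gives a coarsening of $\mathcal P$ with tight parts, which is $b$-optimal by Lemma 5. So we may assume that $\mathcal Q$ refines $\mathcal P$. Define
$$\alpha=\frac{k-|\mathcal P|}{|\mathcal Q|-|\mathcal P|},\qquad \mu=g_b(\mathcal P)+bk=(1-\alpha)\,w(\delta(\mathcal P))+\alpha\,w(\delta(\mathcal Q)).$$
If $|\mathcal R|=k$, then $w(\delta(\mathcal R))=g_b(\mathcal R)+bk\ge\mu$. Hence $\mu\le\lambda_k$.

The next result gives the guarantee of [1, Theorem 5]. The rounding follows [1, 21]. As noted in [4], this approach goes back to Narayanan, Roy and Patkar [17].

**Theorem 8.** *A $k$-cut of weight at most $\rho\mu\le\rho\lambda_k$ can be found in polynomial time.*

*Proof.* Let $D=\delta(\mathcal Q)\setminus\delta(\mathcal P)$. For $U\in\mathcal Q$, let $d(U)$ be the weight of the hyperedges of $D$ meeting $U$. Then $\sum_Ud(U)\le\gamma w(D)$. Inside each part of $\mathcal P$, mark a member of $\mathcal Q$ with largest $d$. It carries at least a fraction $1/n$ of the total in that part. So the $|\mathcal Q|-|\mathcal P|$ unmarked members have total at most $\rho w(D)$.

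Take the $k-|\mathcal P|$ unmarked members with smallest $d$, and detach each from its part of $\mathcal P$. This gives $k$ non-empty parts. Every newly cut hyperedge is in $D$ and meets a detached member, so the cut weighs at most $w(\delta(\mathcal P))+\alpha\rho\,w(D)\le\rho\mu$. ∎

## 5 A linear programming relaxation for $k$-cut

Assume that $H$ is connected, that is, $\delta(\mathcal R)\ne\emptyset$ whenever $|\mathcal R|\ge2$. As in [1], and [5] for graphs, consider
$$\min\{w\cdot\xi:\ \xi(T)\ge k-1\text{ for all hypertrees }T,\ \ 0\le\xi\le1\},\tag{3}$$
where repeated hyperedges are again allowed and counted. We recover [1, Theorem 6].

**Theorem 9.** *For connected $H$, the optimum of (3) is $\mu$, and its integrality gap is at most $\rho$.*

*Proof.* By Remark 1, $(1-\alpha)\mathbf 1_{\delta(\mathcal P)}+\alpha\mathbf 1_{\delta(\mathcal Q)}$ is feasible, and its value is $\mu$.

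Starting from $x$, raise each coordinate $x(e)$ in turn by the minimum slack of a set containing $e$. This gives a feasible state with vector $x+z$, $z\ge0$, in which every hyperedge lies in a tight set. By connectivity and Lemma 4(a), $V$ is tight. Therefore
$$z(E)=b(n-1)-x(E)=b(k-1)-\mu.\tag{4}$$
Run Steps 1 and 2 of Algorithm 1 from this state, with $\mathcal L=\{V\}$. They give a packing $y$ of value $b$, with at most $m$ hypertrees, for the capacities $w+z$. Every feasible $\xi$ then satisfies
$$w\cdot\xi\ge(w+z)\cdot\xi-z(E)\ge\sum_Ty_T\,\xi(T)-z(E)\ge b(k-1)-z(E)=\mu.$$
Finally, by Remark 1 the cut of Theorem 8 gives an integral solution, of value at most $\rho\mu$. ∎

## 6 A polynomial algorithm for fixed $\gamma$ and $k$

The averaging argument of [1, 5] applies to this packing.

**Corollary 10.** *Let $H$ be connected and $w>0$. For every minimum $k$-cut $A$, one of the at most $m$ hypertrees of $y$ has at most $\gamma k-3$ members in $A$.*

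*Proof.* We have $b>0$, because $w(\delta(\mathcal Q))>0$ shows that $\mathcal Q$ is not $0$-optimal. By Theorem 8 and (4),
$$\sum_Ty_T|T\cap A|\le w(A)+z(E)\le\rho\,(\mu+z(E))<\gamma(k-1)\,b.$$
So some $T$ with $y_T>0$ has $|T\cap A|\le\gamma(k-1)-1\le\gamma k-3$. ∎

Under these assumptions, delete at most $\gamma k-3$ edges from each labelled spanning tree in all possible ways, and group the components into $k$ parts in all possible ways. An edge whose label is not in $A$ has both ends in one part of the partition defining $A$. So for fixed $\gamma$ and $k$, these $O(mn^{\gamma k-3})$ candidates include every minimum $k$-cut.
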